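# Efficiency of residual variance estimation and the geometry of the covariates

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G05, 62G20, 28A75

**Keywords:** Residual variance estimation; Nearest neighbors; Efficiency; Lower bounds; Rectifiability

**Abstract.** The nearest neighbor product estimator of residual variance is nearly efficient in dimension four because its leading bias cancels. We determine the limits of this effect for independent covariates with uniformly integrable densities relative to a compactly supported Ahlfors regular measure of dimension $s>2$, without distance ties. Cancellation holds for all smooth regression functions exactly when the average design is flat at the nearest neighbor scale. For identically distributed data, it holds for all Lipschitz functions exactly when the design is rectifiable. For such data we also find, up to constants, the excess risk that no estimator can avoid on Lipschitz functions. When $s=4$, no estimator is asymptotically equivalent to the oracle at every continuously differentiable function.

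## 1. Introduction

Consider independent pairs $(X_i,Y_i)_{i=1}^M$ in $\mathbb R^d\times\mathbb R$ with

$$Y_i=m(X_i)+r_i,\qquad E[r_i\mid X_i]=0 .$$

The residual variance is $V_M=M^{-1}\sum_iE[r_i^2]$. An oracle who knew $m$ would estimate it by $V_M^*=M^{-1}\sum_ir_i^2$. Writing $N[i,j]$ for the index of the $j$th nearest neighbor of $X_i$, the product estimator of [1,2] is

$$\hat V_{M,k}=\frac1{Mk^2}\sum_{i=1}^M\Big(\sum_{j=1}^k(Y_i-Y_{N[i,2j]})\Big)\Big(\sum_{j=1}^k(Y_i-Y_{N[i,2j-1]})\Big).\tag{1}$$

For Lipschitz $m$, bounded covariates and $d\ge2$, its bias is $O(M^{-2/d})$. Dimension four is therefore the borderline for efficiency.

Liitiäinen, Corona and Lendasse [1, Theorem 2.7] showed that for $d=3,4$ the bias is $o(M^{-2/d})$ under three hypotheses: the data are identically distributed, the covariates have a Lebesgue density on a cube, and $m$ has a Hölder continuous gradient. They deduced a bound of the form

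$$\limsup_{M\to\infty}M\,E[(\hat V_{M,k}-V_M^*)^2]\le g(k,d)\,\sigma^4,\tag{2}$$

where $\sigma$ bounds the noise level and $g(k,d)$ is of order $1/k$. They concluded that a slowly growing $k$ gives the optimal variance, and they left a full analysis of their symmetry argument open.

We determine how far each of the three hypotheses can be relaxed. Throughout, the designs have an intrinsic dimension $s>2$ in the sense of assumption (B1) below.

- For smooth $m$, the first two hypotheses can be replaced by one necessary and sufficient condition: flatness of the average design at scale $M^{-1/s}$ (Theorem 2.2). For uniformly bounded Lebesgue densities, this says that the average density does not oscillate at wavelength $M^{-1/d}$ (Corollary 2.3).
- For identically distributed data, smoothness can be weakened to Lipschitz continuity exactly on rectifiable designs (Theorem 2.4).
- For identically distributed data, we compute up to constants the smallest worst-case excess risk attainable by any estimator on Lipschitz functions (Theorem 2.6). When $s=4$, it is the $L^{2/3}$ quasi-norm of the density on the purely 1-unrectifiable part of the design.
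- The passage from (2) to exact efficiency is impossible on $C^1$ for any estimator, even when the design is known to be uniform on $[0,1]^4$ (Theorem 2.7).

Other nearest neighbor estimators of the residual variance are studied in [3,4]. The critical dimension comes from the minimax theory of quadratic functionals [5–7], whose second order estimator and random sign priors we use. Recent advances on homoscedastic variance estimation [8,9] concern densities bounded above and below. Bias cancellation in nearest neighbor matching is obtained in [10] under sufficient conditions on the density and its support, and adaptation to intrinsic dimension is studied in [11,12]. These works do not characterize the designs on which the leading error vanishes for each fixed regression function. Our lower bounds hold for a fixed function and use the device of [13], a prior spread over infinitely many scales.

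The geometric ideas have their own history. Measures whose balls have their center of mass at the center were studied by Mattila and Preiss [14]. Rectifiability was characterized by a square function of centers of mass by Mayboroda, Volberg and Villa; see [15]. We rely on the differentiability theory of Alberti and Marchese [16] and of De Philippis and Rindler [17]. The closest analytic relatives of Theorem 2.4 are [18,19], where Lipschitz perturbations detect unrectifiability.

## 2. Bias cancellation and efficiency

### 2.1. The setting

We always assume that $E[Y_i^4\mid X_i]$ is uniformly bounded, and $\sigma^2$ denotes an upper bound on $E[r_i^2\mid X_i]$. Balls $B(x,\rho)$ are closed and $\mathcal H^s$ is Hausdorff measure.

**(B1)** There are $s>2$, $A\ge1$ and a measure $\lambda$ with compact support $S$ of diameter $D>0$ such that

$$A^{-1}\rho^s\le\lambda(B(x,\rho))\le A\rho^s\qquad(x\in S,\ 0<\rho\le D).$$

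For $\lambda$-almost every $x$, all spheres centered at $x$ are $\lambda$-null. The law of $X_i$ is $p_i\lambda$, and the family $(p_i)_{i\ge1}$ is uniformly integrable.

**(B2)** The pairs $(X_i,Y_i)$ are identically distributed, and $X_i$ has law $\mu=p\lambda$.

The condition on spheres excludes ties. Under (B2), uniform integrability is automatic and $p$ is an arbitrary density. The designs of [1, Theorem 2.7] are obtained when $\lambda$ is Lebesgue measure on the cube.

The bias $b_{M,k}(m)=E[\hat V_{M,k}]-V_M$ depends only on $m$ and the design. Put

$$h=h_M=M^{-1/s},\qquad \bar p_M=\frac1M\sum_{i=1}^Mp_i,\qquad\mu_M=\bar p_M\lambda,\qquad\nu_{M,x}(E)=M\mu_M(x+hE).$$

Thus $\nu_{M,x}$ is the intensity of the sample around $x$, magnified to the nearest neighbor scale. We say that $\phi_M(x)\to0$ *in probability* if $\mu_M(|\phi_M|>\epsilon)\to0$ for every $\epsilon>0$. Fix a metric for vague convergence of measures.

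**Definition 2.1.** A measure is *flat* if $s$ is an integer and the measure equals $c\mathcal H^s|_W$ for some $c\ge0$ and some $s$-dimensional linear subspace $W$. The design is *flat at the sampling scale* if $s$ is an integer and the distance from $\nu_{M,x}$ to the set of flat measures tends to zero in probability.

As usual, $\mu$ is *rectifiable* if $s$ is an integer and countably many Lipschitz images of $\mathbb R^s$ carry all of its mass. A set is *purely 1-unrectifiable* if it meets every Lipschitz curve in a set of length zero.

### 2.2. When does the leading bias cancel?

Lemma 3.2 will express the bias through squared averages of $m(y)-m(x)$ over small balls around $x$. For linear $m$, these averages measure the displacement of the center of mass. Since they are squared, errors at different locations cannot compensate each other. This is why a necessary condition is available.

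**Theorem 2.2.** *Assume* (B1) *and fix $k\ge1$. The following are equivalent.*

(a) *$b_{M,k}(m)=o(M^{-2/s})$ for every $m\in C^1(\mathbb R^d)$.*

(b) *$b_{M,k}(m)=o(M^{-2/s})$ for the $d$ coordinate functions.*

(c) *The design is flat at the sampling scale.*

*The equivalence also holds along any subsequence of sample sizes.*

In particular, cancellation always fails for some linear function when $s$ is not an integer. For bounded Lebesgue densities the criterion can be read from the Fourier transform $\mathcal F\bar p_M$ of the average density, extended by zero.

**Corollary 2.3.** *Let $d\ge3$, and let the $X_i$ have uniformly bounded Lebesgue densities on $[0,1]^d$. Then* (a)–(c) *hold, with $s=d$, if and only if*

$$\int_{\alpha M^{1/d}\le\|\omega\|\le\beta M^{1/d}}|\mathcal F\bar p_M(\omega)|^2\,d\omega\to0\qquad\text{for all }0<\alpha<\beta<\infty.\tag{3}$$

Lipschitz functions demand more of the design.

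**Theorem 2.4.** *Assume* (B1) *and* (B2) *and fix $k\ge1$. Then $b_{M,k}(m)=o(M^{-2/s})$ for every Lipschitz $m$ if and only if $\mu$ is rectifiable.*

We now turn to (2). Let $L(d)$ be the number of cones of half-angle $30^\circ$ needed to cover $\mathbb R^d$. The precise form of $g$ is unimportant here, and we take $g(k,d)=6(1+L(d))/k$.

**Corollary 2.5.** *Assume* (B1) *with $s=4$ and fix $k$. The bound* (2) *holds for all models with $m\in C^1$ if and only if the design is flat at the sampling scale. Under* (B2), *it holds for all models with Lipschitz $m$ if and only if $\mu$ is rectifiable.*

*Under* (B2), *if either condition fails, there are $c>0$ and a function $m$ in the corresponding class for which the left side of* (2) *is at least $ck$ for every $k$.*

### 2.3. Bounds for arbitrary estimators

When the product estimator fails, another estimator might succeed. Assume (B2). Let $\mathcal P(\mu)$ consist of the laws of $(X,Y)$ with $X\sim\mu$, $E[Y^4\mid X]\le1$ and a regression function that is 1-Lipschitz on $\mathbb R^d$. Define

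$$\mathcal E(\mu)=\inf_{(\hat V_M)}\ \sup_{P\in\mathcal P(\mu)}\ \limsup_{M\to\infty}M^{8/(s+4)}E_P[(\hat V_M-V_M^*)^2].$$

The infimum is over all sequences of estimators, which may depend on $\mu$. For $s=4$, the normalization and the order of limits are those of (2).

Purely 1-unrectifiable Borel sets are closed under countable unions, so one of them, $U$, has maximal $\mu$-measure. Set

$$I(\mu)=\int_Up^{s/(s+2)}\,d\lambda .$$

**Theorem 2.6.** *Assume* (B1) *and* (B2). *There are $c,C>0$, depending only on $d$, $s$ and $A$, such that*

$$c\,I(\mu)^{2(s+2)/(s+4)}\le\mathcal E(\mu)\le C\,I(\mu)^{2(s+2)/(s+4)}.$$

If the supremum is restricted to $C^1$ functions, the corresponding infimum is zero for every such $\mu$; see Appendix A.4. The next theorem shows that a zero infimum is never attained. Let $\mathcal B$ be the open ball $\sup|m|+\sup\|\nabla m\|<1/2$ in the Banach space of bounded $C^1$ functions with bounded gradient. Write $P_m$ for the model with $X\sim\mu$, $Y\in\{-1,1\}$ and regression function $m$.

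**Theorem 2.7.** *Assume* (B1) *and* (B2). *For any sequence of estimators, the set of $m\in\mathcal B$ for which*

$$M^{4/(s+4)}(\hat V_M-V_M^*)\to0\quad\text{in }P_m\text{-probability}$$

*is of first category in $\mathcal B$.*

Thus for a Lebesgue density on $[0,1]^4$, the bound (2) extends to all Lipschitz functions, whereas equivalence to the oracle cannot be extended even to $C^1$.

### 2.4. Examples

**Example 2.8.** On $[0,1]^4$, let $p_i(x)=1+\frac12\cos(2\pi2^jx_1)$ for $16^j\le i<16^{j+1}$. At $M=16^{j+1}-1$, the inner product of $\bar p_M$ with $\cos(2\pi2^jx_1)1_{[0,1]^4}$ is at least $1/8$. The spectrum of the latter function concentrates near $\|\omega\|=2\pi2^j$, so (3) fails. Hence (2) fails for a linear regression function, although all the densities lie between $1/2$ and $3/2$.

**Example 2.9.** Let $\zeta_\alpha$ be the symmetric two-piece Cantor measure of dimension $\alpha$, and $\zeta_1$ the uniform law on $[0,1]$. On $\mathbb R^5$, consider

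$$\mu^{(1)}=\zeta_1^{\otimes3}\otimes\zeta_{1/2}^{\otimes2},\qquad\mu^{(2)}=\zeta_{4/5}^{\otimes5}.$$

Both satisfy (B1) with $s=4$ and $p=1$; spheres are null by Fubini's theorem. Every small ball centered on the support contains a cube of comparable size with all vertices in the support. The support of every limit of $\nu_{M,x_M}$, with $x_M\in S$, therefore spans $\mathbb R^5$. So (2) fails on both designs for a linear function.

The measure $\mu^{(1)}$ is a mixture of length measures on segments. Hence $\mathcal E(\mu^{(1)})=0$, and other estimators can make the excess risk arbitrarily small. The support of $\mu^{(2)}$ has null coordinate projections, so a Lipschitz curve has zero derivative at almost every time it spends there. Thus $I(\mu^{(2)})=1$, and every estimator has a positive worst-case excess risk.

**Example 2.10.** A design that is flat at the sampling scale can be purely 1-unrectifiable. For $2^n\le j<2^{n+1}$, let $I_j=[2^{-n}j-1,\,2^{-n}(j+1)-1)$, and put

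$$\phi(u)=\sum_{j\ge1}4^{-j}\,1\{u\in I_j\text{ and the $j$th base-4 digit of $u$ is }0\}.$$

Let $\zeta$ be the law of $(u,\phi(u))$ for uniform $u\in[0,1)$. On a 4-adic interval of length $4^{-j}$, the first $j$ terms are constant and the remainder lies in $[0,4^{-j}/3]$. Hence $\zeta$ is regular of dimension one.

Fix $t$ and $l$. Outside a set of $u$ of measure $O(t4^{-l})+o(1)$ as $n\to\infty$, the interval $[u-t4^{-n},u+t4^{-n}]$ lies in one 4-adic interval of length $4^{l-n}$ and misses every $I_j$ with $|j-n|\le l$. Then $\phi$ varies on it by at most $4^{-n-l}$. So the magnifications of $\zeta$ converge in probability to length measure on a line.

On the other hand, each $u$ lies in infinitely many $I_j$. For such $j$, take the 4-adic interval of length $4^{1-j}$ containing $u$. Every $v$ in its first quarter satisfies

$$\phi(v)-2\phi(v+4^{-j})+\phi(v+2\cdot4^{-j})\ge4^{-j}/3 .$$

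By the density theorem, $\phi$ agrees with a $C^1$ function only on a null set. The points of a $C^1$ curve with vertical tangent have null horizontal projection. Consequently $\zeta$ vanishes on $C^1$ curves, and hence on Lipschitz curves.

It follows that $\zeta^{\otimes4}$ satisfies (B1) with $s=4$, is flat at the sampling scale, and has purely 1-unrectifiable support. On this design (2) holds for all $C^1$ functions, yet $\mathcal E(\zeta^{\otimes4})>0$.

## 3. Some properties of the bias and of the design

Assumption (B1) is in force throughout. We use repeatedly that $\lambda(B(x,\rho))\le C\rho^s$ for all $x$ and $\rho$. By uniform integrability, convergence to zero in $\lambda$-measure implies convergence to zero in probability.

### 3.1. Reduction to the average design

Let $\xi_1,\xi_2,\dots$ be $M-1$ independent points from $\mu_M$, ordered by distance from $x$. Define

$$q_M(x;f)=\frac1{h^2k^2}E\Big[\sum_{j=1}^k(f(\xi_{2j})-f(x))\sum_{j=1}^k(f(\xi_{2j-1})-f(x))\Big],\qquad Q_M(f)=\int q_M(x;f)\,d\mu_M(x),$$

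and write $d_{i,k}=\|X_i-X_{N[i,k]}\|$.

**Lemma 3.1.** *Let $f$ be 1-Lipschitz.*

(i) *Almost surely, $\sum_id_{i,k}^s\le Ck$.*

(ii) *For Borel $E$ and $t>0$, $\int_E|q_M(x;f)|\,d\mu_M\le t^2\mu_M(E)+Ckt^{2-s}$.*

(iii) *$h^{-2}b_{M,k}(f)=Q_M(f)+o(1)$, with no error term under* (B2).

**Proof.** We argue for (i) as in [1, Theorem 3.2]. No point lies in $k+1$ of the open balls with centers $X_i$ and radii $d_{i,k}/2$. Otherwise the center of the largest would have $k$ other sample points closer than its $k$th neighbor. Integration against $\lambda$ gives (i). Consequently

$$\frac1{Mh^2}\sum_id_{i,2k}^2\,1\{d_{i,2k}>th\}\le Ckt^{2-s}.\tag{4}$$

This also holds for a sample from $\mu_M$, which proves (ii).

The bias is the expectation of (1) with each $Y_i$ replaced by $f(X_i)$, so (iii) is immediate under (B2). In general, (4) allows us to keep only the terms with $d_{i,2k}\le th$, for fixed $t$. After division by $h^2k^2$, such a term is bounded by $t^2$. Given $X_i=x$, it depends only on the pattern of the other points in $B_x=B(x,th)$.

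Uniform integrability gives $\epsilon_M=\sup_{j,x}P(X_j\in B_x)\to0$. Replacing the single point $X_j$ by a Poisson process with the same intensity changes the law of the pattern by at most $P(X_j\in B_x)^2$ in total variation. The pattern is therefore within $\epsilon_M(1+M\mu_M(B_x))$ of a Poisson process with intensity $M\mu_M|_{B_x}$, whatever the index $i$. The same bound holds for the sample from $\mu_M$. Since $\int M\mu_M(B_x)\,d\lambda(x)\le Ct^s$, the bound tends to zero in probability. Averaging over $i$ and then letting $t\to\infty$ proves (iii). □

### 3.2. The bias as a mean square

Let $x\in S$ have null spheres. For $0\le t\le1$, choose $\rho\le D$ with $\mu_M(B(x,\rho))=t$ and set

$$\Gamma(t)=\Gamma(x,t;f)=\int_{B(x,\rho)}(f(y)-f(x))\,d\mu_M(y).$$

Let $T_1<T_2<\cdots$ be the order statistics of $M-3$ uniform variables, and $T_0=0$.

**Lemma 3.2.** *Let $G_1$ and $G_0$ be the sums of $\Gamma(T_j)-\Gamma(T_{j-1})$ over the odd and the even $j\in\{1,\dots,2k-1\}$, respectively. Then*

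$$h^2q_M(x;f)=\frac{(M-1)(M-2)}{2k^2}E[G_0^2+G_1^2]\ge\frac{(M-1)(M-2)}{4k^2}E[\Gamma(T_{2k-1})^2].\tag{5}$$

**Proof.** The product defining $q_M$ is a sum over the unordered pairs of points whose ranks are at most $2k$ and have opposite parity. Fix one of the $\binom{M-1}2$ pairs and condition on the other $M-3$ points. Their distances from $x$ divide space into shells, numbered outward from 1. The pair contributes exactly when both of its points lie in the first $2k-1$ shells and their shell numbers have equal parity. Integrating over the pair gives $G_0^2+G_1^2$. Finally, $G_0+G_1=\Gamma(T_{2k-1})$. □

Thus $Q_M$ is a nonnegative quadratic form. By Lemma 3.1(ii), it is uniformly bounded on 1-Lipschitz functions, and $Q_M(f)\to0$ if and only if $q_M(\cdot\,;f)\to0$ in probability. Formula (5) also shows that using more neighbors does not help.

**Lemma 3.3.** *Assume* (B2), *let $f$ be Lipschitz, and put $\beta_k=\limsup_MM^{2/s}b_{M,k}(f)$. Then $\beta_k\ge k^{2/s}\beta_1/12$.*

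**Proof.** Set $H(t)=\int\Gamma(x,t;f)^2d\mu(x)$, $j=2k-1$ and $\alpha=2+2/s<3$. Let $T$ be the minimum of $n$ uniform variables. Continue sampling until $T$ is the $j$th smallest value, and let $N\ge n$ be the total number drawn.

The stopping rule depends only on ranks. Given $N$, therefore, $T$ is distributed as the $j$th order statistic of $N$ uniform variables, with mean $j/(N+1)$. By (5) and Jensen's inequality, as $n\to\infty$,

$$E[H(T)]\le(4k^2\beta_k+o(1))E[(N+1)^{-\alpha}]\le(4k^2\beta_k+o(1))\,j^{-\alpha}E[T^\alpha].$$

Now $E[T^\alpha]\le6n^{-\alpha}$ and $b_{n+3,1}(f)=\frac12(n+2)(n+1)E[H(T)]$. Hence $\beta_1\le12k^2j^{-\alpha}\beta_k\le12k^{-2/s}\beta_k$. □

Let $\mu_M'=\min\{\bar p_M,1\}\lambda$. Call $x\in S$ *$a$-regular* for $\mu_M$ if its spheres are null and

$$\mu_M(B(x,\rho))\le a\rho^s\quad(\rho>0),\qquad\mu_M'(B(x,\rho))\ge\rho^s/a\quad(0<\rho\le D).$$

**Lemma 3.4.** (i) *The $\mu_M$-measure of the points that are not $a$-regular tends to zero as $a\to\infty$, uniformly in $M$.*

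(ii) *Let $f$ be Lipschitz, and along a subsequence let $x_M$ be $a$-regular for $\mu_M$. Then $q_M(x_M;f)\to0$ if and only if*

$$\int_{B(0,t)}\frac{f(x_M+hz)-f(x_M)}h\,d\nu_{M,x_M}(z)\to0\quad\text{locally uniformly in }t\ge0.\tag{6}$$

**Proof.** For finite measures $\alpha$ and $\beta$, the set where $\sup_\rho\beta(B(x,\rho))/\alpha(B(x,\rho))>t$ has $\alpha$-measure at most $C\beta(\mathbb R^d)/t$ [20, Theorem 2.19]. So the upper bound fails on a set of $\lambda$-measure $O(1/a)$, and the lower bound fails on a set of $\mu_M'$-measure $O(1/a)$. Part (i) follows from uniform integrability, because for $t\ge1$,

$$\mu_M(E)\le t\mu_M'(E)+\int_{\bar p_M>t}\bar p_M\,d\lambda .$$

For (ii), put $\gamma_M(u)=h^{-s-1}\Gamma(x_M,u/M;f)$. The integral in (6) equals $\gamma_M(u)$ with $u=M\mu_M(B(x_M,th))$, and $t^s/a\le u\le at^s$ when $th\le D$. Thus (6) says that $\gamma_M\to0$ locally uniformly. Moreover, $\gamma_M(0)=0$ and

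$$|\gamma_M(v)-\gamma_M(u)|\le Cv^{1/s}(v-u)\qquad(u<v\le M),$$

so $(\gamma_M)$ is relatively compact for locally uniform convergence.

By (5), $q_M$ lies between $cE[\gamma_M(MT_{2k-1})^2]$ and $C\sum_{j<2k}E[\gamma_M(MT_j)^2]$. Each $MT_j$ has bounded moments of all orders and converges in law to a gamma variable, whose density is positive on $(0,\infty)$. Hence $q_M\to0$ exactly when every limit of $(\gamma_M)$ vanishes. □

### 3.3. Which measures are balanced at all their points?

Define

$$\Psi_R(\nu,z)=\int(y-z)e^{-\|y-z\|^2/(2R^2)}\,d\nu(y).$$

The following rigidity statement belongs to the theory of symmetric measures [14]. We include a proof of the version that we need.

**Lemma 3.5.** *Suppose that $t^s/a\le\nu(B(0,t))\le at^s$ for all $t>0$ and that $\mathcal H^s(\operatorname{supp}\nu)>0$. If $\Psi_R(\nu,z)=0$ for all $R>0$ and $z\in\operatorname{supp}\nu$, then $s$ is an integer and $\nu$ is flat.*

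**Proof.** Let $W$ be the linear span of the support and $n$ its dimension. On $W$, put $u_R(z)=\int e^{-\|y-z\|^2/(2R^2)}d\nu(y)$. Then $u_R(0)\asymp R^s$, and the third derivatives of $u_R$ are $O(R^{s-3})$ on $B(0,R)$.

The gradient of $u_R$ vanishes on the support, which contains $0$. Taylor's formula gives $\nabla^2u_R(0)z=O(R^{s-3})$ as $R\to\infty$, for each $z$ in the support. Choosing a basis of $W$ in the support, we obtain

$$R\,\partial_Ru_R(0)-n\,u_R(0)=R^2\Delta u_R(0)=O(R^{s-1}).$$

So $\partial_R\log(R^{-n}u_R(0))=O(R^{-2})$, which forces $n=s$.

The support now has positive Lebesgue measure in $W$. The analytic function $\nabla u_R$ vanishes on it, so $u_R$ is constant. Since $(2\pi R^2)^{-n/2}u_R(z)\,dz\to\nu$ as $R\to0$, the measure $\nu$ is flat. □

### 3.4. Directions of differentiability

Alberti and Marchese associate with $\mu$ a Borel field of linear subspaces $\mathcal V(x)$, its decomposability bundle. We use the following published results.

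**(G1)** For every Lipschitz $f$ and $\mu$-almost every $x$, the restriction of $f$ to $x+\mathcal V(x)$ is differentiable at $x$ [16, Theorem 1.1].

**(G2)** $\mathcal V=\{0\}$ almost everywhere on a Borel set $F$ if and only if $\mu|_F$ is concentrated on a purely 1-unrectifiable set [16, Proposition 2.9]. Hence $U=\{\mathcal V=\{0\}\}$ up to a $\mu$-null set.

**(G3)** Let $\|e\|=1$ and $0<\delta<1/4$. Suppose that $|e\cdot v|\le\delta\|v\|$ for all $v\in\mathcal V(x)$ and all $x$ in a Borel set $F$. Then there are compact sets $K\subset F$, with $\mu(F\setminus K)$ arbitrarily small, such that for every $\epsilon>0$ some smooth function $\ell$ satisfies

$$|\ell(y)-e\cdot y|\le\epsilon\ \text{ and }\ \|\nabla\ell(y)\|\le2\ \text{ on }\mathbb R^d,\qquad\|\nabla\ell\|\le3\delta\ \text{ on }K.$$

To obtain this form, apply [16, Lemma 7.5 and Proposition 4.12] with the cone $\{v:e\cdot v\ge2\delta\|v\|\}$. They give a smooth $w$ with $0\le w\le\epsilon$, $0\le\partial_ew\le1$, $\partial_ew=1$ on $K$, and derivative orthogonal to $e$ at most $2\delta/\sqrt{1-4\delta^2}$. Take $\ell(y)=e\cdot y-w(y)$.

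**(G4)** A Radon measure on $\mathbb R^n$ with respect to which every Lipschitz function is differentiable almost everywhere is absolutely continuous [17, Theorem 1.14].

Property (G3) will let us add oscillations at infinitely many scales while keeping the Lipschitz constant bounded.

**Lemma 3.6.** *Let $O_1\supset O_2\supset\cdots$ be open. Let $f_j$ be smooth and supported in $O_j$, with $|f_j|\le2^{-j}$, $\|\nabla f_j\|\le C_0$, and $\|\nabla f_j\|\le2^{-j}$ on $O_{j+1}$. If $|\omega_j|\le1$, then $\sum_j\omega_jf_j$ is bounded by $1$ and is $(C_0+1)$-Lipschitz.*

**Proof.** Each point lies in at most one of the sets $O_j\setminus O_{j+1}$. The gradient of every partial sum is therefore at most $C_0+\sum_j2^{-j}$. □

## 4. Conclusion

Under (B1), the cancellation found in [1] is equivalent to flatness at the sampling scale for smooth functions. With identical distributions, it is equivalent to rectifiability for Lipschitz functions. In the latter setting only the purely 1-unrectifiable part of the design imposes a positive excess risk that no choice of estimator can reduce, while exact equivalence to the oracle in dimension four already fails on $C^1$.

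The lower bounds of Theorems 2.4, 2.6 and 2.7 concern one fixed function along infinitely many sample sizes, and the last two use heteroscedastic noise. The estimator attaining Theorem 2.6 uses $\mu$. We have not determined whether the same bound is attainable without that knowledge.

## Appendix

### A.1. Three statistical lemmas

The first lemma follows the decomposition in [1, Lemma A.2].

**Lemma A.1.** *Under* (B1), *for Lipschitz $m$ and fixed $k$,*

$$b_{M,k}(m)^2\le E[(\hat V_{M,k}-V_M^*)^2]\le b_{M,k}(m)^2+\frac{g(k,d)\sigma^4+o(1)}M.$$

**Proof.** Write $\hat V_{M,k}-V_M^*=S_1+S_2+S_3$, where

$$S_1=\frac1{Mk^2}\sum_{i<j}a_{ij}r_ir_j,\qquad S_2=\frac1M\sum_jc_jr_j,$$

and $a_{ij}$, $c_j$ and $S_3$ depend only on the covariates. The three terms are orthogonal, and $E[S_3]=b_{M,k}(m)$.

A point is among the first $2k$ neighbors of at most $2kL(d)$ others [1, Theorem 3.1]. Thus $|a_{ij}|\le2k(1+L(d))$. Also $\sum|a_{ij}|\le3k^2M$, so $E[S_1^2]\le g(k,d)\sigma^4/M$. The same degree bound and Lemma 3.1(i) give $\sum_jc_j^2\le C\sum_id_{i,2k}^2=o(M)$, whence $E[S_2^2]=o(1/M)$.

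Deleting $X_j$ changes only the summands of $MS_3$ whose index $i$ has $j\in\{i,N[i,1],\dots,N[i,2k]\}$. Each changes by at most $Cd_{i,2k+1}^2$. The Efron–Stein inequality [22, Theorem 3.1] gives $\operatorname{Var}[S_3]\le CM^{-2}E\sum_id_{i,2k+1}^4=o(1/M)$. □

For the next two lemmas assume (B1) and (B2). Norms and distances of functions are those of $L^2(\mu)$. Put $\eta=M^{-2/(s+4)}$, so that $M^{-2}\eta^{-s}=\eta^4$.

**Lemma A.2.** *Given finite dimensional spaces $\mathcal S_M\subset L^2(\mu)$, there are estimators such that, for every $P\in\mathcal P(\mu)$ and an absolute constant $C$,*

$$\limsup_M\eta^{-4}E[(\hat V_M-V_M^*)^2]\le C\limsup_M\big(\eta^s\dim\mathcal S_M+\eta^{-4}\operatorname{dist}(m,\mathcal S_M)^4\big).$$

**Proof.** Split the sample into halves of sizes $n'$ and $n$. On each grid cube $Q$ of side $M^{-1/(s+2)}$ with $\mu(Q)>0$, let $\hat m$ equal $(n'\mu(Q))^{-1}\sum Y_i1_Q(X_i)$, computed from the first half and truncated to $[-1,1]$. There are $O(M^{s/(s+2)})=o(\eta^{-s})$ such cubes, and $E\|\hat m-m\|^2=O(M^{-2/(s+2)})$.

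Add their indicators to $\mathcal S_M$, and let $\Pi$ be the projection kernel of the enlarged space. On the second half, put $W_i=Y_i-\hat m(X_i)$ and

$$\tilde V=\frac1n\sum_iW_i^2-\frac1{n(n-1)}\sum_{i\ne j}W_iW_j\Pi(X_i,X_j).$$

Condition on $\hat m$ and let $f=m-\hat m$. The mean of $\tilde V-n^{-1}\sum r_i^2$ is $\|f\|^2-\|\Pi f\|^2\le\operatorname{dist}(m,\mathcal S_M)^2$. Since $|f|\le2$ and $E[W_i^2\mid X_i]\le4$, Hoeffding's variance formula bounds its variance by

$$C\|f\|^2/n+Cn^{-2}\iint\Pi^2\,d\mu\,d\mu .$$

The double integral is the dimension of the enlarged space. Also $M^{-1-2/(s+2)}=o(\eta^4)$. Exchange the halves and average the two estimates with weights proportional to their sizes. □

**Lemma A.3.** *Let $f_0$ and finitely many functions $\psi_a$ be bounded by $1/2$, with the $\psi_a$ disjointly supported. For independent random signs $\xi_a$, put*

$$f_\xi=\sum_a\xi_a\psi_a,\qquad\Delta=\sum_a\|\psi_a\|^2>0,\qquad\kappa=M^2\sum_a\|\psi_a\|^4 .$$

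*For any estimator, the probabilities $\pi(f)=P_f(|\hat V_M-V_M^*|>\Delta/4)$ satisfy*

$$E_\xi[\pi(f_0+f_\xi)]+\big(e^\kappa\pi(f_0)\big)^{1/2}\ge1-\frac{17}{M\Delta}.$$

**Proof.** Let $Z=M^{-1}\sum(Y_i-f_0(X_i))^2$ and $\mathcal A=\{|\hat V_M-Z|>\Delta/4\}$. Then $P_{f_0}(\mathcal A)=\pi(f_0)$.

Under $P_{f_0+f_\xi}$, the variable $Z-V_M^*$ has mean $\Delta$ and variance at most $17\Delta/(4M)$. By Chebyshev's inequality, the mixture over $\xi$ gives $\mathcal A$ probability at least $1-E_\xi[\pi(f_0+f_\xi)]-17/(M\Delta)$.

The likelihood ratio of the mixture with respect to $P_{f_0}$ has second moment

$$E_{\xi,\xi'}\Big(1+\int\frac{f_\xi f_{\xi'}}{1-f_0^2}\,d\mu\Big)^M\le\prod_a\cosh\Big(\frac43M\|\psi_a\|^2\Big)\le e^\kappa .$$

The Cauchy–Schwarz inequality completes the proof. □

### A.2. Proofs of Theorem 2.2 and Corollary 2.3

By Lemmas 3.1 and 3.2, the bias at $m$ is $o(h^2)$ exactly when $q_M(\cdot\,;m)\to0$ in probability. At $a$-regular points the measures $\nu_{M,x}$ form a vaguely relatively compact family. All the arguments below apply along any subsequence. Clearly (a) implies (b).

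*(c) implies (a).* Suppose that (a) fails for $m$. By Lemma 3.4(i), along a subsequence we can choose $a$-regular points $x_M$ such that $q_M(x_M;m)\ge\epsilon$ and $\nu_{M,x_M}$ converges to a flat measure. The integral in (6) is

$$\nabla m(x_M)\cdot\int_{B(0,t)}z\,d\nu_{M,x_M}(z)+o(1),$$

locally uniformly in $t$. The limit measure is symmetric and charges no sphere centered at $0$, so (6) holds. This contradicts Lemma 3.4(ii).

*(b) implies (c).* Enumerate the positive rationals as $R_1,R_2,\dots$, and put

$$\Theta(\nu,z)=\sum_n2^{-n}\min\{1,\|\Psi_{R_n}(\nu,z)\|\},\qquad\theta_M(x)=\Theta(\nu_{M,x},0).$$

We have

$$\Psi_R(\nu,0)=\int_0^\infty\frac t{R^2}e^{-t^2/(2R^2)}\int_{B(0,t)}z\,d\nu(z)\,dt.$$

By Lemma 3.4(ii) and dominated convergence, $\theta_M(x_M)\to0$ at any sequence of $a$-regular points where $q_M\to0$ for all coordinate functions. Together with Lemma 3.4(i), this shows that (b) implies

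$$\int\theta_M\,d\mu_M\to0.\tag{7}$$

We now deduce (c) from (7) alone. Define

$$H_M(x)=\int e^{-\|z\|}\Theta(\nu_{M,x},z)\,d\nu_{M,x}(z)=h^{-s}\int e^{-\|y-x\|/h}\theta_M(y)\,d\mu_M(y).$$

Fubini's theorem gives $\int H_M\,d\lambda\le C\int\theta_M\,d\mu_M$, so $H_M\to0$ in probability. If (c) fails, we can choose $a$-regular points $x_M$ along a subsequence with $H_M(x_M)\to0$ and $\nu_{M,x_M}\to\nu$, where $\nu$ is not flat.

The growth bounds pass to $\nu$. Along a further subsequence, the corresponding magnifications of $\mu_M'$ converge to a nonzero measure $\nu'\le\nu$ with $\nu'(B(z,t))\le Ct^s$ for all $z$ and $t$. Hence $\mathcal H^s(\operatorname{supp}\nu)>0$.

The upper growth bound also gives $\Theta(\nu_{M,x_M},\cdot)\to\Theta(\nu,\cdot)$ locally uniformly. Therefore $\Theta(\nu,\cdot)=0$ $\nu$-almost everywhere. By continuity, $\Psi_R(\nu,z)=0$ for all $R>0$ and all $z$ in the support. This contradicts Lemma 3.5. □

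For Corollary 2.3, write $\Lambda_R(x)=\Psi_R(\nu_{M,x},0)=\int ze^{-\|z\|^2/(2R^2)}\bar p_M(x+hz)\,dz$. Plancherel's theorem gives

$$\int_{\mathbb R^d}\|\Lambda_R\|^2dx=c_R\int\|h\omega\|^2e^{-R^2\|h\omega\|^2}|\mathcal F\bar p_M(\omega)|^2d\omega .$$

The functions $\bar p_M$ are bounded in $L^2$. For any one $R$, therefore, this quantity tends to zero exactly when (3) holds. Thus (3) implies (7), and hence (c).

Conversely, bounding one factor $\|\Lambda_1\|$ by its defining integral gives

$$\int\|\Lambda_1\|^2dx\le\int\|z\|e^{-\|z\|^2/2}\int\|\Psi_1(\nu_{M,x},-z)\|\,d\mu_M(x)\,dz .$$

On the vaguely compact set of measures with a given density bound, $\Psi_1(\cdot,-z)$ is continuous and bounded uniformly in $z$. It vanishes on multiples of Lebesgue measure. So (c) makes the right side tend to zero. □

### A.3. Proofs of Theorem 2.4 and Corollary 2.5

Suppose that $\mu$ is rectifiable and $m$ is Lipschitz. At almost every $x$, the measures $\nu_{M,x}$ converge to $c\mathcal H^s|_W$, and $m$ is differentiable along $x+W$, where $W$ is the approximate tangent space [21, Theorems 2.83 and 2.90]. The integrand in (6) then differs from a linear function by at most $C\operatorname{dist}(z,W)+o(1)$, locally uniformly in $z$. Hence (6) holds at almost every $x$, and $Q_M(m)\to0$.

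Suppose now that $\mu$ is not rectifiable.

*Step 1: $\dim\mathcal V<s$ on a set of positive measure.* This is known (compare [18,19]), and we recall the argument. Let $n=\lceil s\rceil$, and note that $\lambda$ is comparable to $\mathcal H^s|_S$. There is a compact $F\subset S$ with $\mu(F)>0$ whose projection on almost every $n$-plane is null. If $s<n$, take $F=S$. If $s=n$, take a purely $n$-unrectifiable set and apply the Besicovitch–Federer theorem [20, Theorem 18.1].

If $\dim\mathcal V\ge n$ almost everywhere, Fubini's theorem gives such a plane $W$ onto which almost every $\mathcal V(x)$ projects surjectively. By (G1), every Lipschitz function on $W$ is then differentiable almost everywhere for the projection of $\mu$. That measure charges a null set, contradicting (G4).

*Step 2: transverse waves produce bias.* By the theorems of Lusin and Egorov, choose a compact $K$ with $\mu(K)>0$ on which the following hold:

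- $\mathcal V$ is continuous, with constant dimension $n<s$;
- every point is $a$-regular and $p\ge1/a$;
- $\rho^{-s}\int_{B(x,\rho)}|p-p(x)|\,d\lambda\to0$ uniformly as $\rho\to0$.

The part of $B(x,\rho)$ within distance $\epsilon\rho$ of an $n$-plane is covered by $C\epsilon^{-n}$ balls of radius $\epsilon\rho$. Its $\lambda$-measure is thus at most $C\epsilon^{s-n}\rho^s$. Fixing a small $\epsilon$, we get, for all small $\rho$, all $x\in K$ and all $n$-dimensional subspaces $W$,

$$\int_{B(x,\rho)}\operatorname{dist}(y-x,W)^2\,d\mu(y)\ge c\rho^{s+2}.\tag{8}$$

Put $T=T_{2k-1}$ and

$$\tilde q_M(x;f)=h^{-2s-2}E\big[\Gamma(x,T;f)^2\,1\{1/(2a)\le MT\le1/a\}\big].$$

By (5), $q_M\ge c\tilde q_M$. The event has probability bounded below, and on it the radius defining $\Gamma$ satisfies $ch\le\rho\le h$. In particular, $\tilde q_M(x;f)$ depends only on the values of $f$ on $B(x,h)$.

For $w_{e,\theta}(y)=h\cos(e\cdot y/h+\theta)$ with $\|e\|=1$, we have

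$$\sum_{\theta\in\{0,\pi/2\}}\Gamma(x,T;w_{e,\theta})^2=h^2\Big|\int_{B(x,\rho)}\big(\exp(\mathrm i\,e\cdot(y-x)/h)-1\big)d\mu\Big|^2\ge\frac1{9h^2}\Big(\int_{B(x,\rho)}(e\cdot(y-x))^2d\mu\Big)^2 .$$

Here we took the real part and used $1-\cos u\ge u^2/3$ for $|u|\le1$. Summing over an orthonormal basis of $W^\perp$ and applying (8) gives, for large $M$,

$$\sum_{e,\theta}\tilde q_M(x;w_{e,\theta})\ge c\qquad(x\in K).\tag{9}$$

*Step 3: combining the scales.* Start with $K_1=K$ and $O_1=\mathbb R^d$. Suppose that $K_j\subset K\cap O_j$ is compact and $\mu(K_j)>\mu(K)/2$.

Divide $K_j$ into finitely many pieces, on each of which $\mathcal V$ is close to a fixed subspace $W_l$. Apply (G3) with $\delta=2^{-j}/8$ to each vector of an orthonormal basis of $W_l^\perp$. This gives disjoint compact sets $F_l$ whose union $K_{j+1}$ still has measure greater than $\mu(K)/2$. Choose smooth cutoffs $0\le\chi_l\le1$ with disjoint compact supports in $O_j$, equal to one near $F_l$.

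Take $M=M_j>M_{j-1}$ so large that (9) holds, $h\le2^{-j}$, $h\|\nabla\chi_l\|\le1$, and $\chi_l=1$ within distance $h$ of $F_l$. For each $l$, some pair $(e_l,\theta_l)$ has $\int_{F_l}\tilde q_M(x;w_{e_l,\theta_l})\,d\mu\ge c\mu(F_l)$. Let $\ell_l$ be the function from (G3) for $e_l$, and set

$$f_j=\sum_l\chi_l\,h\cos(\ell_l/h+\theta_l).$$

If $\epsilon$ in (G3) is small enough, then $Q_{M_j}(f_j)\ge c$, with $c$ independent of $j$. Also $\|\nabla f_j\|\le3$ everywhere, and $K_{j+1}$ lies in $O_{j+1}=O_j\cap\{\|\nabla f_j\|<2^{-j}\}$.

Let $m=\sum_j\omega_jf_j$ with independent random signs. It is 4-Lipschitz by Lemma 3.6. Since $Q_{M_j}$ is a nonnegative quadratic form, averaging over $\omega_j$ gives $E[Q_{M_j}(m)]\ge Q_{M_j}(f_j)\ge c$. These variables are uniformly bounded, so Fatou's lemma yields a choice of signs with $\limsup_jQ_{M_j}(m)\ge c$. This proves Theorem 2.4. □

In Corollary 2.5, sufficiency follows from Lemma A.1 and the two theorems. For necessity, take $m$ with $\limsup_M M\,b_{M,k}(m)^2>0$ and a sufficiently small $\sigma$. The last assertion follows by applying the theorems with $k=1$, and then Lemmas 3.3 and A.1. □

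### A.4. Proof of Theorem 2.6

Write $I=I(\mu)$ and $J=I^{(s+2)/(s+4)}$. Here $c$ and $C$ depend only on $d$, $s$ and $A$, while $O(\cdot)$ terms may also depend on $\lambda(S)$.

If $I>0$, both bounds use finitely many disjoint compact sets $F_l\subset U\cap S$ of positive measure, with $u_l\le p\le2u_l$ on $F_l$. Put $t_l=I^{-1/(s+4)}u_l^{-1/(s+2)}$ and $\vartheta=I^{-1}\sum_l\lambda(F_l)u_l^{s/(s+2)}\le1$. Then

$$\sum_l\lambda(F_l)t_l^{-s}=\vartheta J^2,\qquad\sum_l\lambda(F_l)u_lt_l^2=\vartheta J,\qquad\sum_l\lambda(F_l)u_l^2t_l^{s+4}=\vartheta.\tag{10}$$

If $I=0$, there are no sets $F_l$.

**Upper bound.** Fix $\tau\ge2$ and put $\delta=\tau^{-2s-2}$. By (G2), we can choose a Borel unit vector $v(x)\in\mathcal V(x)$ for almost every $x\notin U$. Applying (G1) to $\operatorname{dist}(\cdot,S)$, which is minimal on $S$, gives

$$\operatorname{dist}(x+tv(x),S)=o(|t|)\tag{11}$$

for almost every such $x$. Choose the $F_l$, together with finitely many disjoint compact sets $K_n\subset S\setminus U$, so that their total $\mu$-measure exceeds $1-\delta$. By Egorov's theorem, we may require that (11) is uniform on $K_n$, and that $\|v-e_n\|\le\tau^{-s-1}$ there for a unit vector $e_n$.

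For small $\eta$, partition $S$ into three kinds of cells:

1. grid cubes of side $t_l\eta$ that meet $F_l$;
2. grid boxes that meet $K_n$, with side $\tau^s\eta$ along $e_n$ and all other sides $\eta/\tau$;
3. the remaining parts of grid cubes of side $\tau\eta$.

Cells attached to different compact sets are disjoint when $\eta$ is small. Let $\mathcal S_M$ consist of the functions that are affine on each cell.

We first count the cells. The $\lambda$-measure of a shrinking neighborhood of $F_l$ tends to $\lambda(F_l)$. So (B1) and (10) show that there are at most $CJ^2\eta^{-s}$ cells of the first kind. There are $O(\tau^{-s}\eta^{-s})$ cells of the third kind.

If a box meets $K_n$ at $x$, the segment $\{x+te_n:|t|\le\tau^s\eta\}$ stays within $2\eta/\tau$ of $S$. The box dilated by a factor nine therefore contains $c\tau^{s+1}$ disjoint balls of radius $\eta/\tau$ centered on $S$. Its $\lambda$-measure is at least $c\tau\eta^s$. The dilated boxes have bounded overlap, so

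$$\limsup_M\eta^s\dim\mathcal S_M\le CJ^2+O(1/\tau).$$

Now fix a 1-Lipschitz $m$. By (10), approximation by constants on the cells of the first kind has squared error at most $CJ\eta^2$. By (G1) and Egorov's theorem, there is $K'\subset\bigcup K_n$, omitting measure at most $\delta$, on which

$$m(x+tv(x))=m(x)+t\alpha(x)+o(|t|)$$

uniformly. Suppose that a box meets $K'$ at $x$. Each of its points $y$ is within $C\eta/\tau$ of $x+tv(x)$, where $t=e_n\cdot(y-x)$. So $m$ is within $C\eta/\tau$ of an affine function on this box. All remaining cells have total measure at most $2\delta$ and diameter at most $C\tau^s\eta$. Hence

$$\limsup_M\eta^{-2}\operatorname{dist}(m,\mathcal S_M)^2\le CJ+C\tau^{-2}.$$

The spaces do not depend on $m$. Lemma A.2, followed by $\tau\to\infty$, gives $\mathcal E(\mu)\le CJ^2$.

For $m\in C^1$, piecewise affine functions on cubes of side $\tau\eta$ alone have approximation error $o(\eta)$. This proves the assertion made after Theorem 2.6.

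**Lower bound.** Let $I>0$. Choose the $F_l$ so that $\vartheta\ge1/4$ and $\mu(B(x,\rho))/\lambda(B(x,\rho))\to p(x)$ uniformly on them. Fix a smooth $\psi$ supported in $B(0,1)$, with $0\le\psi\le1$, $\|\nabla\psi\|\le1$, and $\psi\ge1/4$ on $B(0,1/2)$.

Start with $K_1=\bigcup F_l$ and $O_1=\mathbb R^d$. Suppose that $K_j\subset K_1\cap O_j$ is compact and that $\lambda(K_j\cap F_l)>\lambda(F_l)/2$ for every $l$. Apply (G3) to the coordinate vectors. We obtain a compact $K_{j+1}\subset K_j$ with the same property, and smooth maps $\Phi:\mathbb R^d\to\mathbb R^d$, uniformly as close to the identity as we wish, with

$$\|\nabla\Phi\|\le2\sqrt d\ \text{ on }\mathbb R^d,\qquad\|\nabla\Phi\|<2^{-j}\ \text{ on }K_{j+1}.$$

Take $M=M_j>M_{j-1}$ large, and then take $\Phi$ within $\min_lt_l\eta/4$ of the identity. Put $O_{j+1}=O_j\cap\{\|\nabla\Phi\|<2^{-j}\}$. In each $K_{j+1}\cap F_l$, choose a maximal $5t_l\eta$-separated set of points $x_a$, and define

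$$\psi_{j,a}(y)=t_l\eta\,\psi\Big(\frac{\Phi(y)-x_a}{t_l\eta}\Big).\tag{12}$$

This function is supported in $B(x_a,2t_l\eta)$ and is at least $t_l\eta/4$ on $B(x_a,t_l\eta/4)$. For large $M_j$, the functions (12) are bounded by $2^{-j}$ and have disjoint supports in $O_j$. The number attached to $F_l$ is comparable to $\lambda(F_l)(t_l\eta)^{-s}$, and each has squared norm comparable to $u_l(t_l\eta)^{s+2}$. By (10),

$$\sum_a\|\psi_{j,a}\|^2\ge cJ\eta^2,\qquad M_j^2\sum_a\|\psi_{j,a}\|^4\le C.\tag{13}$$

Take independent signs $\xi_{j,a}$ and independent fair bits $\omega_j\in\{0,1\}$, and set

$$m=\frac1{2\sqrt d+1}\sum_j\omega_j\sum_a\xi_{j,a}\psi_{j,a}.$$

By Lemma 3.6, $m$ is 1-Lipschitz and bounded by $1/3$, so $P_m\in\mathcal P(\mu)$.

Fix any sequence of estimators. Condition on all levels other than $j$ and apply Lemma A.3. By (13), and since $M\eta^2\to\infty$, for large $j$ the prior expectation of

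$$P_m\big(|\hat V_{M_j}-V_{M_j}^*|>cJM_j^{-4/(s+4)}\big)$$

is at least $c$. Fatou's lemma gives one realization $m$ for which the upper limit of these probabilities is at least $c$. Therefore $\mathcal E(\mu)\ge cJ^2$. □

### A.5. Proof of Theorem 2.7

The function $e_M(m)=E_m[\min\{1,\eta^{-2}|\hat V_M-V_M^*|\}]$ is continuous on $\mathcal B$, because both the likelihood and $V_M^*$ depend continuously on $m$, uniformly in the data. Suppose that $\mathcal G=\{m:e_M(m)\to0\}$ is not of first category. It is covered by the relatively closed sets

$$\mathcal C_n=\{m:e_M(m)\le1/2\text{ for all }M\ge n\}.$$

Some $\mathcal G\cap\mathcal C_n$ is then dense in a nonempty open set. Hence there are $f_0\in\mathcal G$ and $\delta>0$ such that $\mathcal C_n$ contains the closed $C^1$ ball of radius $2\delta$ around $f_0$.

Choose a compact set $F$ of positive measure on which $p$ is bounded above and below and $\mu(B(x,\rho))/\lambda(B(x,\rho))\to p(x)$ uniformly. For fixed $t>0$, take a maximal $5t\eta$-separated set $(x_a)$ in $F$, and put

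$$\psi_a(y)=\delta t\eta\,\psi\big((y-x_a)/(t\eta)\big).$$

For large $M$, every $f_0+f_\xi$ lies in $\mathcal C_n$. The counting used for (13) gives $\Delta\ge c\delta^2t^2\eta^2$, with $c>0$ independent of $t$, and $\kappa=O(1)$ as $M\to\infty$.

Fix $t$ so large that $\Delta\ge4\eta^2$. Then $\pi(f)\le e_M(f)$, and Lemma A.3 yields

$$\tfrac12+\big(e^\kappa e_M(f_0)\big)^{1/2}\ge1-o(1).$$

This contradicts $e_M(f_0)\to0$. □
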